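# Exact Worst-Case Number of Penalty Sequences for Limit Variational Inequalities with Analytic Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov's adaptive penalty method solves a potential variational inequality from approximations of unknown precision, provided that each feasible point is a limit of exactly feasible points of the approximate problems. We determine the price of dropping this stability condition. Let the feasible set be cut out of a polyhedron in $\mathbb R^n$ with known constraint matrix by $m$ analytic convex inequalities, given through arbitrary convex approximations. Under Konnov's conditions on the cost mapping, we construct at most $1+mn(n+1)/2$ rules for the penalty parameter, none of which uses an error bound, such that the method converges with at least one of them. For affine inequalities, $mn+1$ rules suffice. In the worst case over the polyhedron, no method can manage with fewer sequences, even for projection problems. For $C^\infty$ convex constraints no finite number suffices.

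*2020 Mathematics Subject Classification.* 90C33, 90C31, 65K15, 65J20.

*Key words and phrases.* Variational inequality, limit problems, penalty method, unstable constraints, unknown error level, lower bounds.

## 1. Preliminaries

Take a closed convex set $V\subseteq\mathbb R^n$, a mapping $H=(h_1,\dots,h_m)$ with convex components, and a mapping $G$ that assigns a nonempty set $G(x)\subseteq\mathbb R^n$ to each $x\in V$. Put
$$D=\{x\in V\mid H(x)\le \mathbf 0\}.$$
The *variational inequality* (VI) asks for a point $x^*\in D$ such that
$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D. \tag{1.1}$$
We write $S$ for its solution set. In a *limit problem* one receives only approximations $V_l$, $H_l$, $G_l$, $l=1,2,\dots$, with no information on their precision.

Continuing earlier work such as [13], Konnov [14] proposed the adaptive penalty method (APM) for limit problems in which the $G_l$ are gradients. Its $l$-th stage finds a point $z^l\in V_l$ that solves, within a tolerance $\varepsilon_l$, the problem
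$$\langle G_l(z),y-z\rangle+\tau_l[P_l(y)-P_l(z)]\ge0\quad\forall y\in V_l,\qquad P_l(x)=0.5\|[H_l(x)]_+\|^2 .$$
We say that the method *converges* if $\{z^l\}$ has limit points and all of them lie in $S$. By [14, Theorem 4.3], it converges for all sequences $\varepsilon_l\searrow0$ and $\tau_l\nearrow+\infty$. This freedom rests on the following assumption of [14].

**(B5)** Each point of $D$ is a limit of points $v^l\in V_l$ that satisfy $H_l(v^l)\le\mathbf 0$ for all large $l$.

Without a Slater point, (B5) can fail for very simple data. If $V=V_l=[0,1]$ and $H_l(x)=x/l$, then every approximate feasible set is $\{0\}$, while $D=[0,1]$. The classical remedies use the error level, for instance by tying $\tau_l$ to it; see [1, 10, 18], and see [4] for barriers that remain even then. When the error level is unknown, Bakushinskii's argument [2] rules out a convergent parameter choice for an unstable problem.

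That argument concerns a single sequence. In this paper we ask how many sequences must be generated in order that one of them converge. Suppose that $V$ and $V_l$ are polyhedra with a common known constraint matrix, and that each $h_i$ is analytic and depends on at most $r$ linear forms. Thus $r=1$ covers affine constraints, and $r=n$ covers all analytic ones. Put
$$N=N(m,n,r)=1+\frac{mr(2n-r+1)}2. \tag{1.2}$$
Keeping the conditions of [14] on the cost mapping, we prove the following.

1. There are at most $N$ rules for computing $\tau_l$ from $H_l$ such that APM converges with one of them. The $H_l$ may be any convex, possibly nonsmooth, approximations, and all the approximate feasible sets may be empty (Theorem 3.3).
2. For affine data and bounded $V$, one of at most $mn+1$ rules gives residuals that depend linearly on the unknown data error (Theorem 3.5).
3. For a suitable bounded polyhedron with perturbed right-hand sides, no randomized method producing $k$ sequences can guarantee success with probability above $k/N$. For affine constraints this holds on the fixed unit cube (Theorems 4.3 and 4.4).
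4. For $C^\infty$ convex constraints, no finite $k$ guarantees any positive probability, even if $m=n=1$ (Theorem 4.5).

The closest counting results known to us come from computable analysis, where inputs and outputs both carry error bounds. Ziegler [19] showed, among other things, that advice with $n$ possible values is necessary and sufficient for finding a nonzero solution of a singular homogeneous $n\times n$ linear system. Our nested sets in Sections 2 and 4 follow Hertling's levels of discontinuity [11] and the witnesses of discontinuity in [19]. For polynomial data of fixed degree, generic continuity of semialgebraic mappings [8] suggests a bound that grows with the number of coefficients. The number (1.2) does not depend on any degree, applies to an infinite-dimensional class, and is attained.

We also borrow several tools. Translation along directions of constancy is familiar from the theory of faithfully convex constraints [3, 17], and rank conditions for the stability of linear systems go back to [9]. The matrix (2.2) is a bounded variant of the one used for active subspaces [7]. Lemma 4.1 adapts the locking sequences of [5]. The exchange between several methods and one randomized method is known in inductive inference [15].

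## 2. Auxiliary properties

Vectors carry the Euclidean norm, and matrices and tuples of matrices carry the Frobenius norm. We use these facts on finite convex functions on $\mathbb R^n$ from [16].

- If $h_l\to h$ pointwise, then on each bounded set the convergence is uniform and the functions have a common Lipschitz constant. Also, $\nabla h_l\to\nabla h$ almost everywhere (Theorems 10.6, 10.8, 24.5, 25.5).
- A function that is constant on a line is constant on every parallel line (Corollary 8.6.1).
- A function that attains its maximum over a convex set at a relative interior point is constant on that set (Theorem 32.1).

We also need Hoffman's bound [12] in its usual explicit form. If the system $By\le b$ is solvable, then
$$\operatorname{dist}(x,\{y\mid By\le b\})\le\chi(B)\,\|[Bx-b]_+\|. \tag{2.1}$$
Here $\chi(B)$ is the maximum of $1/\sigma_{\min}(B')$ over the submatrices $B'$ formed by linearly independent rows of $B$, and $\chi(0)=0$.

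To a convex function $h:\mathbb R^n\to\mathbb R$ we attach the positive semidefinite matrix
$$Q(h)=\int_{\mathbb R^n}\frac{\nabla h(x)\nabla h(x)^\top}{1+\|\nabla h(x)\|^2}\,e^{-\|x\|^2}\,dx. \tag{2.2}$$
It detects the directions in which $h$ is nearly constant.

**Lemma 2.1.** *Let $h$ and $h_l$ be finite convex functions on $\mathbb R^n$.*

(i) *If $h_l\to h$ pointwise, then $Q(h_l)\to Q(h)$.*

(ii) *If $h$ is constant on a line with direction $d$, then $Q(h)d=\mathbf 0$.*

(iii) *For all $M,R>0$ there is $\kappa=\kappa(n,M,R)$ such that, if $h$ is $M$-Lipschitz on the ball $\|x\|\le3R$, then*
$$|h(x+d)-h(x)|^{n+2}\le\kappa\,\langle Q(h)d,d\rangle\quad\text{whenever }\|x\|\le R,\ \|d\|\le R .$$

*Proof.* Assertion (i) follows by dominated convergence. In (ii), $h$ is constant on all lines with direction $d$, so $\langle\nabla h,d\rangle=0$ almost everywhere.

For (iii), put $g(y)=h(y+d)-h(y)$ and $s=|g(x)|\le MR$. The function $g$ is $2M$-Lipschitz on the ball $\|y\|\le2R$. Hence $|g|\ge s/2$ on the ball with center $x$ and radius $s/(4M)$. For almost every $y$ we have $g(y)=\int_0^1\langle\nabla h(y+td),d\rangle\,dt$. Writing $\omega_n$ for the volume of the unit ball, and using the Cauchy–Schwarz inequality and Fubini's theorem, we get
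$$\omega_n\Big(\frac{s}{4M}\Big)^n\frac{s^2}4\le\int_{\|y\|\le2R}g^2\,dy\le\int_{\|y\|\le3R}\langle\nabla h,d\rangle^2\,dy\le(1+M^2)e^{9R^2}\langle Q(h)d,d\rangle .\qquad\square$$

Now fix a matrix $C$ with $n$ columns. Let $\mathbf Q=(Q_1,\dots,Q_m)$ range over tuples of matrices of a fixed size with $n$ columns. For $I\subseteq\{1,\dots,m\}$ and a set $J$ of row indices of $C$, define
$$L_{I,J}(\mathbf Q)=\{d\mid Q_id=\mathbf 0\ \ (i\in I),\ \ C_Jd=\mathbf 0\},\qquad \nu(\mathbf Q)=\sum_{I,J}\dim L_{I,J}(\mathbf Q).$$
Starting from a nonempty closed semialgebraic set $X_0$ of such tuples, put
$$X_{j+1}=\{\mathbf Q\in X_j\mid \nu\text{ is not constant on any neighborhood of }\mathbf Q\text{ in }X_j\}. \tag{2.3}$$

**Lemma 2.2.** (i) *The sets $X_j$ are closed and semialgebraic, and $X_j=\emptyset$ for $j>\dim X_0$.*

(ii) *Let $\mathbf Q\in X_j\setminus X_{j+1}$, $\mathbf Q^l\in X_j$, and $\mathbf Q^l\to\mathbf Q$. Then, for all $I$ and $J$, we have $\dim L_{I,J}(\mathbf Q^l)=\dim L_{I,J}(\mathbf Q)$ for large $l$, and each $d\in L_{I,J}(\mathbf Q)$ is a limit of vectors $d^l\in L_{I,J}(\mathbf Q^l)$.*

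*Proof.* Each function $\dim L_{I,J}$ is semialgebraic, integer-valued, and upper semicontinuous. The sets $X_j$ are therefore semialgebraic by the Tarski–Seidenberg theorem. The set $O_j=X_j\setminus X_{j+1}$ is open in $X_j$, so all the $X_j$ are closed.

Any nonempty relatively open part of $X_j$ contains a point that minimizes $\nu$ over this part. By upper semicontinuity, that point is in $O_j$. Thus $O_j$ is dense in $X_j$, and $X_{j+1}=\overline{O_j}\setminus O_j$. Every nonempty semialgebraic set $O$ satisfies $\dim(\overline O\setminus O)<\dim O$; see [6, Proposition 2.8.13]. This gives (i).

In (ii), for large $l$ we have $\nu(\mathbf Q^l)=\nu(\mathbf Q)$, and no term of $\nu(\mathbf Q^l)$ exceeds the corresponding term of $\nu(\mathbf Q)$. So the terms are equal. Any limit point of the orthogonal projectors onto $L_{I,J}(\mathbf Q^l)$ is then an orthogonal projector of rank $\dim L_{I,J}(\mathbf Q)$ with range in $L_{I,J}(\mathbf Q)$. Hence these projectors converge to the projector onto $L_{I,J}(\mathbf Q)$. Applying them to $d$ gives $d^l$. $\square$

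## 3. Penalty rules and their convergence

We work under the following assumptions.

- **(C1)** $V=\{x\mid Cx\le c\}$ and $V_l=\{x\mid Cx\le c^l\}\neq\emptyset$, where the matrix $C$ is known and $c^l\to c$.
- **(C2)** $D\neq\emptyset$. The mappings $H$ and $H_l=(h_{l,1},\dots,h_{l,m})$ have finite convex components on $\mathbb R^n$, and $H_l\to H$ pointwise.
- **(C3)** Each $h_i$ is real-analytic and is a function of at most $r$ linear forms. Only the number $r\in\{1,\dots,n\}$ is known.
- **(C4)** Each $G_l$ is continuous on $V_l$ and is the gradient of a function $f_l$ coercive on $V_l$. If $y^{l_s}\in V_{l_s}$ and $y^{l_s}\to\bar y$, then $\{G_{l_s}(y^{l_s})\}$ is bounded and its limit points lie in $G(\bar y)$.
- **(C5)** There are $\alpha'>0$ and $\bar u\in D$ such that, whenever $u^l,v^l\in V_l$, $u^l\to\bar u$, and $\|v^l\|\to\infty$,
$$\liminf_{l\to\infty}\ \langle G_l(v^l),u^l-v^l\rangle/\|u^l-v^l\|\le-\alpha' .$$

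The case $V=\mathbb R^n$ is allowed. By (2.1), each point of $V$ is within $\chi(C)\|c^l-c\|$ of $V_l$, and conversely. In particular, if $V$ is bounded, then the $V_l$ are uniformly bounded and (C5) holds trivially. Conditions (C1) and (C2) imply (B1), (B3), and (B4) of [14]. Conditions (C4) and (C5) follow from (B2), (B6), and (B7) there. We do not assume (B5).

From [14] we need only the description of one stage, which does not involve (B5). Let $\alpha>0$ and $\beta\in(0,1)$, with $\alpha\beta<1$, be the fixed parameters of its inner descent method.

**Proposition 3.1** ([14, Lemma 3.5, Corollary 3.6, Proposition 3.7]). *Let (C1), (C2), and (C4) hold. For any $\tau_l>0$ and $\varepsilon_l>0$, stage $l$ of APM ends after finitely many iterations. It yields $z^l\in V_l$ and a vector $\xi^l$ with $\|\xi^l\|\le\sqrt{2\varepsilon_l/\alpha}$ such that*
$$\langle G_l(z^l)+\xi^l,y-z^l\rangle+\tau_l[P_l(y)-P_l(z^l)]\ge-\varepsilon_l\quad\forall y\in V_l. \tag{3.1}$$

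Let $X_0$ be the set of $m$-tuples of positive semidefinite $n\times n$ matrices of rank at most $r$. It is closed and semialgebraic, and
$$\dim X_0=m\big(rn-r(r-1)/2\big)=N-1 .$$
By Lemma 2.2, at most $N$ of the sets (2.3) are nonempty. They depend only on $m,n,r$, and $C$. Write $\mathbf Q(H)=(Q(h_1),\dots,Q(h_m))$. Each nonempty $X_j$ gives one version of the method.

**Method (APM$_j$).** Choose any positive sequences $\varepsilon_l\to0$ and $T_l\to+\infty$. Perform stage $l$ of APM with tolerance $\varepsilon_l$ and penalty parameter
$$\tau_l=\min\{T_l,\ \rho_l^{-1/(n+2)}\},\qquad\rho_l=\operatorname{dist}(\mathbf Q(H_l),X_j), \tag{3.2}$$
where $\tau_l=T_l$ if $\rho_l=0$.

By (C3) and Lemma 2.1(ii), $\mathbf Q(H)\in X_0$. Hence there is a unique index $j$ with
$$\mathbf Q(H)\in X_j\setminus X_{j+1}. \tag{3.3}$$
For this index, the next property takes the place of (B5).

**Proposition 3.2.** *Let (C1)–(C3) hold, let $j$ satisfy (3.3), and let $\tau_l$ be given by (3.2). Then $\tau_l\to+\infty$. Moreover, for each $w\in D$ there are points $u^l\in V_l$ such that $u^l\to w$ and, for large $l$,*
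$$\tau_l[P_l(u^l)-P_l(z)]\le\langle w-u^l,u^l-z\rangle\quad\forall z\in V_l. \tag{3.4}$$

*Proof.* Let $\mathbf Q^l$ be a point of $X_j$ nearest to $\mathbf Q(H_l)$. By Lemma 2.1(i),
$$\rho_l\le\|\mathbf Q(H_l)-\mathbf Q(H)\|\to0 .$$
Hence $\tau_l\to+\infty$ and $\mathbf Q^l\to\mathbf Q(H)$.

Fix $w\in D$ and take $w^l\in V_l$ with $w^l\to w$. For large $l$, let $u^l$ minimize
$$\psi_l(x)=\tau_lP_l(x)+0.5\|x-w\|^2$$
over the points $x\in V_l$ with $\|x-w\|\le1$. To prove that $u^l\to w$, pass to any subsequence along which $u^l\to\hat u$. Then $\hat u\in V$, and
$$P_l(u^l)\le P_l(w^l)+1/(2\tau_l)\to0 .$$
Therefore $\hat u\in D$.

Take $y$ in the relative interior of $D$ with $\|y-w\|<1$. Let $I$ and $J$ index the inequalities of $H(x)\le\mathbf 0$ and $Cx\le c$ that are active at $y$. These inequalities are active on all of $D$. Put $d=y-\hat u$, so that $C_Jd=\mathbf 0$. For $i\in I$, the analytic function $t\mapsto h_i(\hat u+td)$ vanishes on $[0,1]$, hence on $\mathbb R$. By Lemma 2.1(ii), $d\in L_{I,J}(\mathbf Q(H))$.

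Lemma 2.2(ii) provides $d^l\in L_{I,J}(\mathbf Q^l)$ with $d^l\to d$. Put $y^l=u^l+d^l$, so that $y^l\to y$. We have $C_Jy^l=C_Ju^l$, and all inequalities outside $I$ and $J$ are strict at $y$. Thus, for large $l$,
$$y^l\in V_l,\qquad\|y^l-w\|<1,\qquad h_{l,i}(y^l)<0\quad(i\notin I).$$

For $i\in I$ we have $Q^l_id^l=\mathbf 0$, whence $\langle Q(h_{l,i})d^l,d^l\rangle\le\rho_l\|d^l\|^2$. Lemma 2.1(iii) and (3.2) give
$$|h_{l,i}(y^l)-h_{l,i}(u^l)|\le\kappa'\rho_l^{1/(n+2)}\le\kappa'/\tau_l,$$
with $\kappa'$ independent of $l$. Since $[a]_+^2-[b]_+^2\le|a-b|([a]_++[b]_+)$, it follows that
$$\tau_l[P_l(y^l)-P_l(u^l)]\le\frac{\kappa'}2\sum_{i\in I}\big([h_{l,i}(y^l)]_++[h_{l,i}(u^l)]_+\big).$$
The right-hand side tends to zero, because $y,\hat u\in D$. Passing to the limit in $\psi_l(u^l)\le\psi_l(y^l)$, we obtain $\|\hat u-w\|\le\|y-w\|$. The relative interior of $D$ is dense in $D$, so $\hat u=w$.

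Thus $u^l\to w$. For large $l$ the constraint $\|x-w\|\le1$ is inactive at $u^l$, and by convexity $u^l$ minimizes $\psi_l$ over all of $V_l$. Inequality (3.4) is the optimality condition for this problem. $\square$

**Theorem 3.3.** *Let (C1)–(C5) hold, and let $j$ satisfy (3.3). Then the sequence $\{z^l\}$ of Method (APM$_j$) has limit points, and all of them solve VI (1.1). Thus one of at most $N$ versions of APM converges. Its index depends only on $C$, $r$, and $H$.*

*Proof.* Put $g^l=G_l(z^l)$. For $w\in D$, take $u^l$ from Proposition 3.2. Combining (3.1) for $y=u^l$ with (3.4) for $z=z^l$ gives, for large $l$,
$$\langle g^l+\xi^l+w-u^l,\ u^l-z^l\rangle\ge-\varepsilon_l, \tag{3.5}$$
where $\xi^l+w-u^l\to\mathbf 0$.

Suppose that $\|z^l\|\to\infty$. Taking $w=\bar u$ and dividing (3.5) by $\|u^l-z^l\|$, we contradict (C5). Hence $\{z^l\}$ has limit points.

Let $\bar z$ be one of them. Then $\bar z\in V$, and by (C4) there is a subsequence along which $z^l\to\bar z$ and $g^l\to\bar g\in G(\bar z)$. Dividing (3.1) with $y=u^l$ by $\tau_l$, we find along this subsequence that
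$$\limsup P_l(z^l)\le\lim P_l(u^l)=0 .$$
So $\bar z\in D$. Finally, (3.5) yields $\langle\bar g,w-\bar z\rangle\ge0$ for every $w\in D$. $\square$

**Remark 3.4.** If only the right-hand sides are perturbed, that is, $H_l=H-b^l$ with $b^l\to\mathbf 0$, then $\rho_l=0$ for the index (3.3). In this case Theorem 3.3 shows that the original APM converges for all $\tau_l\to+\infty$ and $\varepsilon_l\to0$, even when every approximate problem is infeasible.

For affine data the integrals (2.2) are unnecessary, and we can estimate the error. Regard an $m\times n$ matrix as the tuple of its rows, and start (2.3) from $X_0=\mathbb R^{m\times n}$. At most $mn+1$ of the resulting sets are nonempty.

**Theorem 3.5.** *Let (C1), (C2), and (C4) hold with $V$ bounded, $H(x)=Ax-b$, and $H_l(x)=A_lx-b^l$. Let $A\in X_j\setminus X_{j+1}$. Apply APM with $\varepsilon_l\to0$ and*
$$\tau_l=\min\{T_l,1/\rho_l\},\qquad\rho_l=\operatorname{dist}(A_l,X_j),\qquad T_l\to+\infty .$$
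*Put $\delta_l=\|A_l-A\|+\|b^l-b\|+\|c^l-c\|$ and $\eta_l=\delta_l+1/T_l+\sqrt{\varepsilon_l}$. Then*
$$\operatorname{dist}(z^l,D)=O(\eta_l),\qquad\max_{w\in D}\ \langle G_l(z^l),z^l-w\rangle\le O(\eta_l).$$
*In particular, the method converges.*

*Proof.* We consider large $l$, and all constants below are independent of $l$ and $w$. The sets $V_l$ are uniformly bounded, so $\{G_l(z^l)\}$ is bounded by (C4). Also, $\rho_l\le\delta_l$ and $1/\tau_l\le\eta_l$.

Put $s_l=\|[H_l(z^l)]_+\|$. Applying (2.1) to the limit system gives $\operatorname{dist}(z^l,D)=O(s_l+\delta_l)$. Project $z^l$ onto $D$, and project the result onto $V_l$. This gives $y\in V_l$ with $\|y-z^l\|=O(s_l+\delta_l)$ and $P_l(y)=O(\delta_l^2)$. Dividing (3.1) by $\tau_l$, we obtain
$$s_l^2=O(\eta_ls_l+\eta_l^2).$$
Hence $s_l=O(\eta_l)$, which proves the first estimate.

Let $\tilde A_l\in X_j$ be nearest to $A_l$. Then $\|\tilde A_l-A\|\le2\delta_l$. By Lemma 2.2(ii), the same sets of rows are linearly independent in $\binom{\tilde A_l}{C}$ and in $\binom AC$. So the Hoffman constants of the former matrices are bounded. Consider the system
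$$Cy\le c^l,\qquad\tilde A_ly-b^l\le[\tilde A_lz^l-b^l]_+ .$$
It is solved by $z^l$, and any $w\in D$ violates it by $O(\delta_l)$. Hence it has a solution $y$ with $\|y-w\|=O(\delta_l)$. This solution satisfies $\|[H_l(y)]_+\|\le s_l+O(\rho_l)$. Since $\tau_l\rho_l\le1$,
$$\tau_l[P_l(y)-P_l(z^l)]\le O\big(\tau_l\rho_l(s_l+\rho_l)\big)=O(\eta_l).$$
Inserting $y$ in (3.1) gives the second estimate. Convergence now follows from (C4). $\square$

**Example 3.6.** Let $n=1$ and $V=[0,1]$, with constraints $a_ix\le b_i$. Then $X_j$ consists of the vectors $(a_1,\dots,a_m)$ with at least $j$ zero entries. The number $\rho_l$ in Theorem 3.5 is the norm of the $j$ approximate coefficients that are smallest in absolute value.

## 4. Lower bounds for arbitrary methods

A *$k$-list method* outputs points $z^{l,1},\dots,z^{l,k}$ at stage $l$. They may depend on the complete data of stages $1,\dots,l$ and, measurably, on a random seed. There is no restriction on memory or computation. The method *succeeds* on a limit problem if
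$$\min_{1\le i\le k}\operatorname{dist}(z^{l,i},S)\to0\quad\text{as }l\to\infty .$$
The best index may change with $l$. When $V$ is bounded, a list of runs of APM succeeds as soon as one of them converges.

All our examples have the same exactly known cost. With $\mathbf 1=(1,\dots,1)^\top$, put
$$f(x)=0.5\|x-\mathbf 1\|^2,\qquad G(x)=G_l(x)=x-\mathbf 1 .$$
The unique solution is then the projection of $\mathbf 1$ onto $D$.

A *test family* consists of a matrix $C$, a closed subset $\mathcal P$ of a Euclidean space, and data $c(p)$ and $H(p;x)$ for $p\in\mathcal P$. We require that the data be jointly continuous, that $H(p;\cdot)$ have convex components, that the polyhedron $V(p)$ be bounded, and that the feasible set $D(p)$ contain $\mathbf 0$.

Each sequence $p_l\to p$ in $\mathcal P$ defines a limit problem. It satisfies (C1), (C2), (C4), (C5), and all of (B1)–(B7) in [14] except possibly (B5). We let the method see the parameters $p_l$ themselves.

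The optimal value
$$v(p)=\min\{f(x)\mid x\in D(p)\}$$
is lower semicontinuous, because $f$ is coercive and $D(\cdot)$ has a closed graph. We count its nested jumps. Put $\mathcal P_0=\mathcal P$, and let $\mathcal P_{t+1}$ be the closure of the set of points $p$ with the following property:

$(*)$ there is $\lambda>v(p)$ such that every neighborhood of $p$ contains a point $p'\in\mathcal P_t$ with $v(p')>\lambda$.

**Lemma 4.1.** *Let $\mathcal P_d\neq\emptyset$. If a $k$-list method succeeds with probability at least $\pi$ on each convergent sequence in $\mathcal P$, then $\pi\le k/(d+1)$.*

*Proof.* Fix $\pi'<\pi$. A *history* is a finite sequence in $\mathcal P$. A *$U$-extension* of a history is obtained by appending one or more elements of $U$. Say that a history *hits* an interval $\Lambda$ if, with probability at least $\pi'$, one of the points output at its last stage has its $f$-value in $\Lambda$.

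*Claim.* Let $\omega$ be a history, $U$ an open neighborhood of $p$ in $\mathcal P$, and $\Lambda$ an open interval containing $v(p)$. Then there are a $U$-extension $\omega'$ of $\omega$ and an open neighborhood $U'\subseteq U$ of $p$ such that every $U'$-extension of $\omega'$ hits $\Lambda$.

Suppose not. Starting from any $U$-extension of $\omega$, we can then extend repeatedly, at step $s$ by elements of $U$ within $1/s$ of $p$, so that the history obtained at each step does not hit $\Lambda$. This produces an infinite sequence converging to $p$. If the method succeeds on it, then at every sufficiently late stage some output has its $f$-value in $\Lambda$. By Fatou's lemma, the probabilities of these stage events have lower limit at least $\pi>\pi'$. This contradiction proves the claim.

We now construct histories $\omega_t$, decreasing open sets $U_t$, and increasing numbers $\lambda_t$. For $t\le d$, the set $U_t$ will meet $\mathcal P_{d-t}$, and $v>\lambda_t$ will hold on $U_t$. Start with the empty history, $U_0=\mathcal P$, and $\lambda_0=-\infty$.

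Let $t<d$. Since $U_t$ is open, it contains a point $p$ that satisfies $(*)$ with respect to $\mathcal P_{d-t-1}$, with some number $\lambda_{t+1}$. Apply the claim to $\omega_t$, $U_t$, $p$, and the interval $(\lambda_t,\lambda_{t+1})$. Put
$$\omega_{t+1}=\omega',\qquad U_{t+1}=\{p'\in U'\mid v(p')>\lambda_{t+1}\}.$$
This set is open by lower semicontinuity, and it meets $\mathcal P_{d-t-1}$ by $(*)$. For $t=d$, apply the claim with any $p\in U_d$ and $\lambda_{d+1}=+\infty$, and put $\omega_{d+1}=\omega'$ and $U_{d+1}=U'$.

A $U_{d+1}$-extension of $\omega_{d+1}$ is a $U_{t+1}$-extension of $\omega_{t+1}$ for every $t\le d$. So it hits all $d+1$ disjoint intervals $(\lambda_t,\lambda_{t+1})$. But the values of $k$ points lie in at most $k$ of these intervals. Taking expectations gives $(d+1)\pi'\le k$. $\square$

We shall create jumps by tilting a supporting hyperplane of a cone. Let $K\subseteq\mathbb R^n_+$ be a polyhedral cone of dimension $e\ge1$. Put
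$$K^*=\{a\mid\langle a,x\rangle\ge0\ \ \forall x\in K\},\qquad F(a)=\{x\in K\mid\langle a,x\rangle=0\}.$$

**Lemma 4.2.** *Let $Y$ be a closed convex neighborhood of $\mathbf 0$. Let $a\mapsto p(a)$ be a continuous mapping from $K^*$ to $\mathcal P$ with $D(p(a))=Y\cap F(a)$.*

(i) *If $a\in K^*$, $\dim F(a)=1$, and $p(a')\in\mathcal P_t$ for all $a'\in K^*$ near $a$, then $p(a)\in\mathcal P_{t+1}$.*

(ii) *If $p(a)\in\mathcal P_t$ for all $a\in K^*$ with $\dim F(a)=1$, then $p(\mathbf 0)\in\mathcal P_{t+e-1}$.*

*Proof.* Let $a\in K^*$ with $\dim F(a)\ge1$, and let $x^*$ minimize $f$ on $Y\cap F(a)$. Since $f$ decreases from the origin along every nonzero direction in $\mathbb R^n_+$, we have $x^*\neq\mathbf 0$. The facets of the pointed cone $F(a)$ have only the origin in common. So some facet $F'$ does not contain $x^*$.

This facet is a face of the polyhedral cone $K$, hence $F'=F(\bar a)$ for some $\bar a\in K^*$. For every $\epsilon>0$,
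$$F(a+\epsilon\bar a)=F(a)\cap F(\bar a)=F'.$$
Thus $v(p(a+\epsilon\bar a))$ does not depend on $\epsilon$. It exceeds $v(p(a))$, because $x^*$ is the unique minimizer. Consequently, for any $t$, if $p(a+\epsilon\bar a)\in\mathcal P_t$ for small $\epsilon$, then $p(a)\in\mathcal P_{t+1}$.

This proves (i). Since $\dim F'=\dim F(a)-1$, induction under the hypothesis of (ii) gives $p(a)\in\mathcal P_{t+\dim F(a)-1}$ whenever $\dim F(a)\ge1$. Take $a=\mathbf 0$. $\square$

**Theorem 4.3.** *Let $V=V_l=[0,1]^n$, and let $H$ and $H_l$ be affine. No $k$-list method can guarantee success with probability greater than $k/(mn+1)$.*

*Proof.* Let $\mathcal P$ consist of the pairs $(A,b)$ with nonnegative entries, and let $H(x)=Ax-b$. Say that $p$ has *type $i$* if $b_1,\dots,b_i>0$ and the rows of $(A,b)$ after the $i$-th vanish. We show by downward induction that such a point lies in $\mathcal P_{(m-i)n}$. For $i=m$ this is trivial.

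Let $p$ have type $i<m$, and take $K=K^*=\mathbb R^n_+$. Obtain $p(a)$ by replacing row $i+1$ of $A$ with $a^\top$. Then $D(p(a))=Y\cap F(a)$, where $Y$ is defined by $x\le\mathbf 1$ and the first $i$ constraints.

Making $b_{i+1}$ slightly positive turns $p(a)$ into a point of type $i+1$. The set $\mathcal P_{(m-i-1)n}$ is closed, so it contains every $p(a)$. The two parts of Lemma 4.2 now give $p=p(\mathbf 0)\in\mathcal P_{(m-i)n}$.

Thus the zero data lie in $\mathcal P_{mn}$, and Lemma 4.1 applies. $\square$

In this proof each constraint produces $n$ jumps. A sum of $r$ squares can produce $n+(n-1)+\dots+(n-r+1)$ jumps, provided that the feasible set is opened up again after each square.

**Theorem 4.4.** *Consider limit problems in which all $h_i$ and $h_{l,i}$ are convex quadratic functions of at most $r$ linear forms, and let $N$ be given by (1.2).*

(i) *There is a matrix $C$ with $n(mr+1)$ rows, which defines bounded polyhedra, such that no $k$-list method can guarantee success under (C1) with probability greater than $k/N$.*

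(ii) *If $V=V_l=[0,1]^n$, no $k$-list method can guarantee success with probability greater than $k/(N-m(r-1))$.*

*Proof.* (i) Put $M=mr$ and choose $1/n>\theta_1>\dots>\theta_M>0$. Define
$$B_sx=x-\theta_s\langle\mathbf 1,x\rangle\mathbf 1,\qquad K_s=\{x\mid B_sx\ge\mathbf 0\}.$$
Summing the inequalities that define $K_s$ gives $\langle\mathbf 1,x\rangle\ge0$ on $K_s$. It follows that
$$K_s\subseteq\mathbb R^n_+,\qquad\mathbf 1\in\operatorname{int}K_s,\qquad K_s\setminus\{\mathbf 0\}\subseteq\operatorname{int}K_{s+1}\quad(s<M). \tag{4.1}$$
The parameter $p$ consists of $a^1,\dots,a^M\in\mathbb R^n$, $b\in\mathbb R^m_+$, and $\gamma\in\mathbb R^M_+$. Put
$$V(p)=\{x\mid x\le\mathbf 1,\ \ B_sx\ge-\gamma_s\mathbf 1\ \ (s=1,\dots,M)\},$$
$$h_i(p;x)=\sum_{s=(i-1)r+1}^{ir}\langle a^s,x\rangle^2-b_i .$$
On $V(p)$ the coordinates are bounded above and their sum is bounded below. So $V(p)$ is bounded, and we have a test family.

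For $0\le s\le M$, write $s=ir+j$ with $0\le j<r$. Say that $p$ has *type $s$* if the following two conditions hold.

(a) The numbers $\gamma_1,\dots,\gamma_s$ and $b_1,\dots,b_i$ are positive. The other entries of $\gamma$ and $b$, and the vectors $a^{s+1},\dots,a^M$, vanish.

(b) If $s<M$, the subspace $E=\{x\mid\langle a^{ir+1},x\rangle=\dots=\langle a^s,x\rangle=0\}$ has dimension $n-j$ and meets $\operatorname{int}K_{s+1}$.

For $j=0$ we have $E=\mathbb R^n$, and (b) is automatic. Put $e_s=n-j$ and $t_s=e_s+\dots+e_{M-1}$, so that $t_M=0$ and $t_0=N-1$. We show by downward induction that points of type $s$ lie in $\mathcal P_{t_s}$. For $s=M$ this is trivial.

Let $p$ have type $s<M$. By (b), the cone $K=K_{s+1}\cap E$ has dimension $e_s$. Let $Y$ be defined by $x\le\mathbf 1$, the first $s$ groups of inequalities in $V(p)$, and the first $i$ quadratic constraints. By (a), $Y$ is a closed convex neighborhood of $\mathbf 0$.

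Obtain $p(a)$ from $p$ by setting $a^{s+1}=a$. The groups $s+1,\dots,M$ together define $K_{s+1}$. Quadratic constraint $i+1$ says that $x\in E$ and $\langle a,x\rangle=0$, and the later ones are void. Therefore $D(p(a))=Y\cap F(a)$.

Fix $a\in K^*$ with $\dim F(a)=1$. We claim that $p(a')\in\mathcal P_{t_{s+1}}$ for all $a'$ near $a$. Since this set is closed, it suffices to approximate $p(a')$ by points of type $s+1$.

If $j=r-1$, we make $\gamma_{s+1}$ and $b_{i+1}$ slightly positive.

If $j<r-1$, then $s+1<M$ and $\dim K\ge2$. Since $F(a)\neq K$, the form $\langle a,\cdot\rangle$ is nonzero on $E$. Its kernel in $E$ contains the ray $F(a)$, and so meets $\operatorname{int}K_{s+2}$ by (4.1). Both properties persist for $a'$ near $a$. Making $\gamma_{s+1}$ slightly positive then gives a point of type $s+1$. This proves the claim.

By the two parts of Lemma 4.2, $p\in\mathcal P_{t_{s+1}+e_s}=\mathcal P_{t_s}$. The zero parameter has type $0$, so $\mathcal P_{N-1}\neq\emptyset$. Lemma 4.1 gives (i).

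(ii) Keep the functions $h_i$, take $V(p)=[0,1]^n$, delete $\gamma$, and replace every $K_s$ by $\mathbb R^n_+$ in the definition of type. A step with $j=r-1$ raises the index of $\mathcal P_t$ by $e_s$, as before.

Let $j<r-1$, $a\in K^*$, and $\dim F(a)=1$. Take a nonzero $x\in F(a)$. By (b), there are points $x'\in E\cap\operatorname{int}\mathbb R^n_+$ arbitrarily close to $x$. As $x'\to x$, the vector
$$a'=a-\langle a,x'\rangle x'/\|x'\|^2$$
tends to $a$. It is orthogonal to $x'$, and eventually it is not orthogonal to $E$. So $p(a')$ has type $s+1$, and $p(a)$ is a limit of such points. By Lemma 4.2(ii), this step raises the index by $e_s-1$.

There are $m(r-1)$ steps of the second kind. Hence $\mathcal P_{N-1-m(r-1)}\neq\emptyset$, and Lemma 4.1 gives (ii). $\square$

Analyticity in (C3) cannot be weakened to infinite differentiability.

**Theorem 4.5.** *Let $m=n=1$ and $V=V_l=[0,1]$. For any $k$ and any $\pi>0$, no $k$-list method succeeds with probability at least $\pi$ on all limit problems with convex $C^\infty$ constraints.*

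*Proof.* Take a convex $C^\infty$ function $\phi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For an integer $d\ge1$, consider the test family
$$H(p;x)=\sum_{s=0}^{d-1}p_s\,\phi(x-s/d),\qquad p=(p_0,\dots,p_{d-1})\in\mathbb R^d_+ .$$
Then $D(p)=[0,s/d]$, where $s$ is the first index with $p_s>0$, and $s=d$ for $p=\mathbf 0$. If $s\ge1$, giving $p_{s-1}$ any positive value increases $v$ by a fixed positive amount. By induction on $s$, we get $p\in\mathcal P_s$. So $\mathcal P_d\neq\emptyset$, and Lemma 4.1 gives $\pi\le k/(d+1)$ for every $d$. $\square$

**Corollary 4.6.** *Consider limit problems that satisfy (C1)–(C4) with bounded $V$. For every $C$, some $k$-list method succeeds on each of them with probability at least*
$$\min\{1,\ k/N(m,n,r)\}.$$
*For the matrix $C$ of Theorem 4.4(i), no method guarantees more. For affine constraints on the fixed unit cube, the best guaranteed probability is exactly $\min\{1,k/(mn+1)\}$.*

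*Proof.* Run all the methods (APM$_j$) if there are at most $k$ of them. Otherwise run $k$ of them, chosen uniformly at random. Theorem 3.3 gives the stated probability, and $N(m,n,1)=mn+1$. Theorems 4.3 and 4.4(i) give the converse. $\square$

## 5. Conclusions

Assumption (B5) cannot be deleted from the convergence theorem of [14], even if APM is replaced by another method. For analytic convex constraints on a polyhedron with known matrix, it can be exchanged for finitely many runs of APM that differ only in their penalty parameters. The worst-case number of sequences is exactly $1+mn(n+1)/2$, and it is exactly $mn+1$ for affine constraints. For $C^\infty$ constraints it is infinite.

These results count sequences. We make no claim about the cost of evaluating the integrals and distances in (3.2). For $r\ge2$ our matching example perturbs the right-hand sides of the polyhedron. On the fixed cube we have located the optimal number only between $N-m(r-1)$ and $N$.
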